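# The optimal worst-case NMI of top-level partitioning for parallel sequence clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The SLAD framework parallelizes sequence clustering by first dividing the data into sub-clusters, stopping at a termination radius $R$. The radius is tuned empirically, using the normalized mutual information (NMI) that would remain if each sub-cluster were then clustered perfectly. We ask how high a score any partitioning method can guarantee.

**Results:** Assume that distances obey the triangle inequality and that every taxon has diameter at most $r\le R$. Put $\kappa=\lfloor R/r\rfloor$. Consider methods whose sub-clusters are at most $N^{o(1)}$ times as large as the largest ball of radius $R$, as holds for SLAD under its radius rule. Suppose that the $N$ sequences are seen only through $N^{1+\sigma+o(1)}$ distance calculations, where $1/2\le\sigma\le1$. For fixed $R/r$ and $N\to\infty$, the best worst-case expected NMI is exactly

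$$\min\left\{\frac{2\kappa}{2\kappa+1},\ \frac{2\sigma}{1+\sigma}\right\}.$$

A one-round landmark method attains this value in every metric space. The matching lower bounds on the loss hold for long DNA sequences under edit distance, and the first term is a limit even with unlimited computation. For the $k$-mer distance on equal-length sequences, with unrestricted word length and computation, we determine the optimal loss within a factor of four. We also construct perfectly separated data on which SLAD's own partition, stopped by the radius rule alone, has expected NMI tending to zero.

## 1 Introduction

Very large sequence collections can be clustered in two stages. A top-level partition divides the data into sub-clusters, and an operational taxonomic unit (OTU) picking method then processes each one separately. A taxon that is divided in the first stage cannot be reunited in the second.

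Zheng *et al.* (2019) developed this approach in SLAD, whose first stage is landmark-based active divisive clustering (LADC). To isolate the damage done by that stage, they replaced the second stage by a perfect *mock sub-clustering* and measured NMI against the termination radius. On three datasets, radii of 0.17 to 0.20 kept the loss below 0.01. Their theorem, which states a cost of $O(N\log^2N)$ distance calculations for logarithmically many landmarks, does not address this trade-off. Like the analysis of Voevodski *et al.* (2012), it assumes approximation stability and large clusters. The guarantees of Krishnamurthy *et al.* (2012) also need separated clusters.

The closest results without such assumptions concern low-diameter partitions of metric spaces (Awerbuch and Peleg, 1990; Jia *et al.*, 2005). Fakcharoenphol *et al.* (2004) and Mendel and Naor (2007) bounded the probability that the random partition of Calinescu *et al.* (2005) cuts a ball. Filtser (2020) constructed partitions of diameter $R$ in which each ball of radius $r$ meets $N^{O(r/R)}\log N$ parts, and used expanders to show that $N^{\Omega(r/R)}$ parts can be necessary. These results leave a constant factor open in the exponent, which corresponds to the leading constant of the NMI loss. Filtser's lower bound also concerns general graphs rather than sequences.

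In this paper, we determine the exact asymptotic worst-case trade-off among radius, number of distance calculations and NMI (Theorem 1). We assume only a bound on the diameter of the taxa. For the class of methods described in the abstract, guaranteeing a loss of 0.01 requires $R\ge50r$. For methods that use only distances, it also requires more than $N^{1.98}$ calculations. With $N^{3/2}$ calculations or fewer, the guaranteed NMI is at most $2/3$. We then treat the $k$-mer distance (Theorem 2) and LADC itself (Theorem 3). These are worst-case statements and do not contradict the measurements of Zheng *et al.*

## 2 Methods

### 2.1 Overview

Let $\mathcal D$ be a set of $N$ sequences with a symmetric distance $d$ that obeys the triangle inequality. One example is the unit-cost edit distance. Another is the $k$-mer distance used in SLAD, restricted to sequences of a common length $\ell$. It equals $\|c_x-c_y\|_1/(2(\ell-k+1))$, where $c_x$ is the vector of $k$-mer counts of $x$.

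A *taxonomy* $\mathcal T$ is a partition of $\mathcal D$ into taxa of diameter at most $r$. A *method* receives $\mathcal D$, $r$ and $R$, but not $\mathcal T$. It may use randomness, and it returns a partition $\mathcal P$ into sub-clusters. Mock sub-clustering returns the common refinement of $\mathcal T$ and $\mathcal P$, whose parts we call *cells*.

We regard partitions as functions of a uniformly random $X\in\mathcal D$ and take logarithms to base 2. Put

$$Z(\mathcal T,\mathcal P)=H(X\mid\mathcal T,\mathcal P)=\frac1N\sum_{x\in\mathcal D}\log|\mathrm{cell}(x)|.$$

The mutual information between taxa and cells is $H(\mathcal T)$. Dividing by the arithmetic mean of the two entropies gives

$$\mathrm{NMI}=\frac{2H(\mathcal T)}{2H(\mathcal T)+H(\mathcal P\mid\mathcal T)}=\frac{2H(\mathcal T)}{H(\mathcal T)+\log N-Z},\tag{1}$$

where $0/0$ is read as 1. The *loss* is $1-\mathrm{NMI}$.

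### 2.2 Landmark-based Active Divisive Clustering

By LADC we mean Algorithm 2 of Zheng *et al.* (2019), with two branches and the radius rule as its only termination criterion. At a node with $n\geq3$ sequences it proceeds as follows.

1. It draws $\lceil\log n\rceil$ landmarks. The first is uniform in the node. Each later one is uniform among the $\lceil n/2\rceil$ sequences farthest from those already drawn.
2. If the median distance between landmarks is at most $R$, the node becomes a sub-cluster.
3. Otherwise a clustering routine divides the landmarks into two non-empty groups. Every other sequence joins the group with the smaller average distance to it, and both children are processed recursively.

Our results hold for any clustering routine, any way of breaking ties and any treatment of nodes with at most two sequences.

### 2.3 Random-threshold Landmark Partition

The optimal method is the partition of Calinescu *et al.* (2005), with a discrete threshold and a truncated list of landmarks.

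**Algorithm 1** (input $\mathcal D$, $r$, $R$ and a number of landmarks $s\le N$)

1. Order $\mathcal D$ uniformly at random and take the first $s$ sequences as landmarks.
2. Draw $j$ uniformly from $\{1,\dots,\kappa\}$, where $\kappa=\lfloor R/r\rfloor$.
3. Assign each sequence to the first landmark within distance $jr$. If there is none, make it a singleton.

Step 3 runs independently for all sequences and uses at most $Ns$ distance calculations. Every sub-cluster lies in a ball of radius $R$.

## 3 Theoretical Analysis

We fix the ratio $c=R/r\ge1$, so that $\kappa=\lfloor c\rfloor$. Leaving the data undivided gives NMI 1 and no speed-up, so sub-clusters must be restricted. To make the lower bounds widely applicable, we restrict only their size.

**Definition 1.** *Let $V(R)$ be the largest number of sequences within distance $R$ of one sequence of $\mathcal D$. A method is* admissible *if its sub-clusters always have size at most $\gamma V(R)$, for some function $1\le\gamma=N^{o(1)}$.*

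**Definition 2.** *The* guaranteed score *of a method is $\liminf_{N\to\infty}\inf\mathbb E[\mathrm{NMI}]$. The infimum is over datasets of size $N$, values $r>0$ and taxonomies, with $R=cr$.*

**Lemma 1.** *Algorithm 1 and LADC are admissible.*

*Proof.* For Algorithm 1, take $\gamma=1$. Consider a node of LADC with $n>2\lceil\log N\rceil V(R)$. At every draw, fewer than $n/2$ sequences lie within distance $R$ of an earlier landmark. All landmarks are therefore more than $R$ apart, and the node is split. □

We will also use a consequence of (1). Suppose that all taxa have $M\ge2$ members and $N=M^{u+1}$ with $u\geq1$. Then $z=Z/\log M$ lies in $[0,1]$, and

$$\mathrm{NMI}=\frac{2u}{2u+1-z}\le\frac{2u+z}{2u+1}.\tag{2}$$

### 3.1 Accuracy of the Random-threshold Partition

For a taxon $C$, let $n_C$ be the number of sub-clusters that meet it. We use a telescoping argument of the kind in Mendel and Naor (2007). Applying it to neighbourhoods of the taxon itself, and to $\log n_C$, gives the sharp constant.

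**Lemma 2.** *With $s=N$, every taxon satisfies $\mathbb E\log n_C\le\kappa^{-1}\log(N/|C|)$.*

*Proof.* Put $C_0=C$. For $j\ge1$, let $C_j$ be the set of sequences within distance $jr$ of some member of $C$. Condition on $j$. Only landmarks in $C_j$ can receive members of $C$. A landmark in $C_{j-1}$ is within $jr$ of every member of $C$, so no later landmark receives any.

Hence $n_C$ is at most the rank of the first element of $C_{j-1}$ in the random order of $C_j$. This rank has mean

$$\frac{|C_j|+1}{|C_{j-1}|+1}\le\frac{|C_j|}{|C_{j-1}|}.$$

By Jensen's inequality,

$$\mathbb E\log n_C\le\frac1\kappa\sum_{j=1}^{\kappa}\log\frac{|C_j|}{|C_{j-1}|}\le\frac1\kappa\log\frac N{|C|}.\qquad\square$$

**Lemma 3.** *With $s=N$, Algorithm 1 has $\mathbb E[\mathrm{NMI}]\ge2\kappa/(2\kappa+1)$. With $0<\sigma\le1$ and $s=\min\{N,1+\lceil2N^\sigma\ln N\rceil\}$, it has*

$$\mathbb E[\mathrm{NMI}]\ge\frac{2}{2+\lambda+1/N},\qquad\lambda=\max\left\{\frac1\kappa,\frac{1-\sigma}\sigma\right\}.$$

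*Proof.* If there is one taxon, it is not divided and the NMI is 1. Otherwise fix a taxon $C$ and put $\mu=|C|/N$. For the second claim, we show that

$$\mathbb E\log n_C\le(\lambda+1/N)\log(1/\mu).\tag{3}$$

If $\mu\le N^{-\sigma}$, then $\log n_C\le\log|C|\le\frac{1-\sigma}\sigma\log(1/\mu)$.

Now let $\mu>N^{-\sigma}$. If $C$ contains a landmark, it is divided exactly as it would be with the full list. The probability that it contains none is zero when $s=N$, and is otherwise at most $(1-\mu)^s\le(1-\mu)N^{-2}$. This event adds at most

$$(1-\mu)N^{-2}\log N\le N^{-1}\log(1/\mu)$$

to the bound of Lemma 2, which proves (3).

Since $H(\mathcal P\mid\mathcal T)\le\sum_C(|C|/N)\log n_C$, we obtain $\mathbb EH(\mathcal P\mid\mathcal T)\le(\lambda+1/N)H(\mathcal T)$. The claim follows from (1) and the convexity of $t\mapsto2/(2+t)$. Using Lemma 2 in place of (3) gives the first claim. □

### 3.2 The Limit Imposed by the Radius

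We construct one dataset with many valid taxonomies, such that every admissible partition shatters almost all of them. Ordinary expansion would lose a constant factor, so we use the following lossless expander.

**Fact** (Guruswami *et al.*, 2009, Theorem 3.3). *Let $q$ be a prime power and $n,m,h$ positive integers. Let $E$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$, and let $\mathcal F$ be the set of polynomials of degree less than $n$. For $y\in\mathbb F_q$, put*

$$\Gamma_y(f)=\big((f^{h^i}\bmod E)(y)\big)_{i=0}^{m-1}\in\mathbb F_q^m.$$

*Every $S\subseteq\mathcal F$ with $|S|\le h^m$ satisfies $\sum_y|\Gamma_y(S)|\ge(q-(n-1)(h-1)m)|S|$.*

Fix an integer $a\ge2$, let $b$ be a large power of 2, and set

$$q=b^{3a},\quad h=q/b^3,\quad n=(\kappa+1)b,\quad m=\kappa b,\quad M=q^b.$$

Then $N=|\mathcal F|=M^{\kappa+1}$ and $h^m=M^{\kappa-\kappa/a}$.

Because $q$ and $h$ are powers of 2, each $\Gamma_y$ is $\mathbb F_2$-linear, as observed by Cheraghchi (2010). Its kernel has at least $q^{n-m}=M$ elements. Choose a subgroup $U_y$ of the kernel with exactly $M$ elements, and let $\mathcal T_y$ be the partition of $\mathcal F$ into cosets of $U_y$.

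Call $f,f'\in\mathcal F$ *linked* if $f+f'$ is a sum of at most $\kappa$ elements of $\bigcup_yU_y$. This union contains 0, so each $f$ is linked to at most $(qM)^\kappa$ elements.

**Lemma 4.** *If all parts of a partition $\mathcal P$ of $\mathcal F$ have size at most $\gamma(qM)^\kappa$, where $\gamma\geq1$, then*

$$\frac1q\sum_y\frac{Z(\mathcal T_y,\mathcal P)}{\log M}\le\frac\kappa a+\frac{2\kappa^2+3\kappa}b+\frac{\log2\gamma}{\log M}.$$

*Proof.* Refine $\mathcal P$ to a partition $\mathcal P'$ with parts of size at most $h^m$, dividing each part into at most $L=2\gamma q^\kappa M^{\kappa/a}$ pieces. The chain rule gives

$$Z(\mathcal T_y,\mathcal P)\le Z(\mathcal T_y,\mathcal P')+\log L.$$

Let $S\in\mathcal P'$. At most $2(|S|-|\Gamma_y(S)|)$ members of $S$ share their image under $\Gamma_y$ with another member. Every remaining member is alone in its cell. By the Fact, the average of $|S|-|\Gamma_y(S)|$ over $y$ is at most

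$$\frac{nhm}{q}|S|=\frac{\kappa(\kappa+1)}b|S|.$$

No cell has more than $M$ members. Hence the average of $Z(\mathcal T_y,\mathcal P')/\log M$ is at most $2\kappa(\kappa+1)/b$. Adding $\log L/\log M$ proves the lemma. □

We next realize this structure with DNA. The idea that cheap shifts make edit distance behave like a quotient of Hamming space appears in Khot and Naor (2006). Here we need many independent shifts and a distortion arbitrarily close to 1.

**Lemma 5.** *There are distinct equal-length DNA sequences $w_f$, $f\in\mathcal F$, and a number $r$ with the following properties under edit distance. Every coset of every $U_y$ has diameter at most $r$, and $V(cr)\le(qM)^\kappa$. For fixed $a$ and $c$, the length is $2^{(\log N)^{O(1)}}$.*

*Proof.* For $f\in\mathcal F$ and $v=(v_y)_y\in\prod_yU_y$, form the list consisting of the $q$ symbols $v_y$ followed by $\kappa+1$ copies of $f+\sum_yv_y$. Replace each symbol by its indicator vector of length $N$, written with the letters $\mathtt A$ and $\mathtt C$. This gives a word $\beta(f,v)=\beta_1\cdots\beta_p$. Put $\Delta=2\kappa+2$ and define the block

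$$B(f,v)=\mathtt T^{\Delta}\,\mathtt G^{2\Delta}\beta_1\mathtt G^{2\Delta}\beta_2\cdots\mathtt G^{2\Delta}\beta_p\mathtt G^{2\Delta}.$$

Let $\ell$ be its length. Identify $\prod_yU_y$ with $\mathbb F_2^e$, where $e=q\log M$. Let $J$ be the least positive integer with $c(1+e\ell/J)<\kappa+1$. Define $w_f$ as the concatenation of the blocks $B(f,t\bmod2)$ over $t\in\{1,\dots,J\}^e$, in lexicographic order, and put

$$r=2J^e(1+e\ell/J).$$

Different $f$ give different first blocks. The length bound holds because $e=(\log N)^{O(1)}$ and $\ell,J=N^{O(1)}$.

*Members of one coset.* Let $f'=f+u$ with $0\ne u\in U_y$. Let $\delta\in\{0,1\}^e$ represent the vector with $u$ in component $y$ and zero elsewhere. The lists for $(f,t)$ and $(f',t+\delta)$ differ only in symbol $y$, so their blocks differ in two letters.

Translation by $\delta$ preserves lexicographic order and stays in the index set for all but at most $eJ^{e-1}$ indices. Align the corresponding blocks, and delete or insert the rest. The cost is at most $2J^e+2e\ell J^{e-1}=r$.

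*Unlinked pairs.* Suppose that $f$ and $f'$ are not linked. For any $v,v'$, the two lists differ in at least $\kappa+1$ symbols. Indeed, either their last $\kappa+1$ symbols differ, or $f+f'=\sum_y(v_y+v'_y)$ and more than $\kappa$ terms are nonzero. Thus $\beta=\beta(f,v)$ and $\beta'=\beta(f',v')$ differ in at least $\Delta$ letters.

We claim that $B(f,v)$ has edit distance at least $\Delta$ from every substring of $w_{f'}$. Suppose that an alignment costs less. One of the $\Delta$ letters $\mathtt T$ is then matched to a $\mathtt T$ in some block $B(f',v')$. Number the positions of $w_{f'}$ from the start of that block.

The matched $\mathtt T$ is displaced by less than $\Delta$. There are fewer than $\Delta$ insertions and deletions, so every aligned letter is displaced by less than $2\Delta$. Within that distance of the position of $\beta_i$, the only $\mathtt A$ or $\mathtt C$ is $\beta'_i$. Each index with $\beta_i\ne\beta'_i$ therefore costs an edit, a contradiction.

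Any alignment of $w_f$ with $w_{f'}$ splits into alignments of the $J^e$ blocks of $w_f$ with consecutive substrings of $w_{f'}$. Its cost is thus at least $\Delta J^e>cr$. Only linked pairs can lie within distance $cr$, which gives the bound on $V(cr)$. □

### 3.3 The Limit Imposed by Distance Calculations

The remaining examples are built in Hamming space, where a point is a set of binary features. The next lemma converts them to sequences.

**Lemma 6.** *The cube $\{0,1\}^p$ can be mapped to equal-length DNA sequences so that edit distance equals Hamming distance. It can also be mapped so that the $k$-mer distance, with $k=2p+3$, is a fixed positive multiple of Hamming distance.*

*Proof.* The first statement is known, even for binary sequences (Bhattacharya *et al.*, 2026, Theorem 1.1).

For the second, write the bits as $\beta_i\in\{\mathtt A,\mathtt C\}$ and concatenate the words $\mathtt G^k\mathtt T\mathtt G^i\beta_i\mathtt G^i\mathtt T\mathtt G^k$ for $i=1,\dots,p$. No window of length $k$ contains two bits. Windows without a bit are the same in all sequences. Each of the $k$ windows containing $\beta_i$ extends at least $p+1$ letters to one side of it, so the nearest $\mathtt T$ identifies $i$. The content of such a window therefore determines $i$, $\beta_i$ and the offset. Each differing bit contributes exactly $2k$ to $\|c_x-c_y\|_1$. □

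The next proof uses hidden equidistant clusters, the standard obstacle to fast clustering (Mettu and Plaxton, 2004).

**Lemma 7.** *Let $1/2\le\sigma<1$. An admissible method that sees the data only through at most $Q=N^{1+\sigma+o(1)}$ distance calculations has guaranteed score at most $2\sigma/(1+\sigma)$. This holds under either sequence distance of Lemma 6.*

*Proof.* Fix $\tau\in(\sigma,1)$ and let $K=\lfloor N^\tau\rfloor$. Give the points independent uniform labels in $\{1,\dots,K\}$, which define the taxa. Each point has one private feature and $\kappa+1$ features specific to its label. Distances are $r$ within taxa and $(\kappa+2)r>R$ between taxa, so a calculation reveals only whether two labels agree. By a Chernoff bound, $V(R)\le2N/K$ with probability $1-o(1)$.

Fix the method's random choices. Call a point *open* while it has taken part in at most $K/2$ calculations, all showing different labels. Given the answers so far and all other labels, the label of an open point is uniform on at least $K/2$ values. A calculation with an open endpoint therefore shows equal labels with probability at most $2/K$.

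Such answers close at most $4Q/K$ points in expectation. At most $4Q/K$ points take part in more than $K/2$ calculations. The expected number of points that are not open at the end is thus at most $8Q/K=o(N)$.

The answers determine $\mathcal P$. Let $x$ be open at the end and lie in a sub-cluster of size at most $2\gamma N/K$. Given the answers, the expected size of its cell is at most $1+4\gamma N/K^2$. This is at most 2 for large $N$, since $\tau>1/2$. By Jensen's inequality, $x$ contributes at most 1 in expectation to the sum defining $Z$.

All other points form an expected $o(1)$ fraction of the data, and each contributes at most $\log N$. Hence $Z/\log N\to0$ in probability. Since $H(\mathcal T)\le\tau\log N$, equation (1) gives

$$\mathbb E[\mathrm{NMI}]\le\frac{2\tau}{1+\tau}+o(1).$$

After averaging over the method's random choices, some fixed labelling satisfies the same bound. Finally let $\tau\downarrow\sigma$. □

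### 3.4 Main Theoretical Results

**Theorem 1.** *Fix $c=R/r\ge1$ and let $\kappa=\lfloor c\rfloor$. The following statements hold both over all finite metric spaces and over DNA sequences of unrestricted length under edit distance.*

1. *The largest guaranteed score of an admissible method is $2\kappa/(2\kappa+1)$, even if the method reads the sequences and has unlimited running time.*
2. *Let $1/2\le\sigma\le1$. Among admissible methods that see the data only through at most $N^{1+\sigma+o(1)}$ distance calculations, the largest guaranteed score is*
$$\min\left\{\frac{2\kappa}{2\kappa+1},\ \frac{2\sigma}{1+\sigma}\right\}.$$

*Algorithm 1 attains both values, with each sub-cluster contained in a ball of radius $R$.*

*Proof.* Lemma 3 shows that both values are attained.

Run any admissible method on the sequences of Lemma 5. Each $\mathcal T_y$ is a valid taxonomy, and the output distribution does not depend on $y$. All sub-clusters have size at most $\gamma(qM)^\kappa$. By Lemma 4 and (2) with $u=\kappa$, some $y$ satisfies

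$$\mathbb E[\mathrm{NMI}]\le\frac{2\kappa+\kappa/a+o(1)}{2\kappa+1}\qquad(b\to\infty).$$

Since $a$ is arbitrary, statement 1 follows. Statement 2 follows from statement 1 and, when $\sigma<1$, Lemma 7. □

Taking $\sigma=1/2$ shows that $N^{3/2}$ distance calculations cannot guarantee more than $2/3$. If $V(R)$ is known, this score needs no calculations at all. Divide the input arbitrarily into $\lfloor N/V(R)\rfloor$ nearly equal parts. Every taxon has at most $V(R)$ members, so

$$H(\mathcal P\mid\mathcal T)\le\log(N/V(R))\le H(\mathcal T),$$

and (1) gives $\mathrm{NMI}\ge2/3$.

## 4 Results

### 4.1 The k-mer Distance

The $k$-mer distance has more structure than a general metric. Exploiting this structure can reduce the worst-case loss by less than a factor of four.

**Theorem 2.** *Consider equal-length DNA sequences under the $k$-mer distance, with unrestricted sequence length, word length and running time. The optimal guaranteed score of admissible methods lies between $1-\frac1{2\kappa+1}$ and $1-\frac1{8\kappa-2}$.*

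*Proof.* Lemma 3 gives the first value. For the second, take $\{1,\dots,M\}^{2\kappa}$, encode each coordinate by an indicator vector, and apply Lemma 6. Let $r$ be the distance caused by one differing coordinate. Then $V(R)\le4^\kappa M^\kappa$.

Let $\mathcal T_i$ group the points that agree outside coordinate $i$, and let $X_{-i}$ denote those other coordinates. The chain rule, as in the inequality of Han (1978), gives

$$\sum_{i=1}^{2\kappa}Z(\mathcal T_i,\mathcal P)=\sum_iH(X_i\mid X_{-i},\mathcal P)\le H(X\mid\mathcal P)\le\log(\gamma4^\kappa M^\kappa).$$

Thus some $i$ has $\mathbb EZ/\log M\le1/2+o(1)$ as $M\to\infty$. Apply (2) with $u=2\kappa-1$. □

### 4.2 A Dataset Shattered by LADC

LADC has guaranteed score zero, however large the ratio $R/r$. When a taxon contains no landmark, assignment by average distance lets tiny differences decide where each of its members goes.

**Theorem 3.** *For every fixed $c\ge1$, there are arbitrarily large datasets with $O(\log^5N)$ taxa, each of diameter $r$ and at distance more than $R=cr$ from all others, on which LADC as defined in Section 2.2 has*

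$$\mathbb E[\mathrm{NMI}]=O(\log\log N/\log N).$$

*This holds under edit distance, and under the $k$-mer distance with a word length depending on $N$.*

*Proof.* For a large integer $g$, take $K=g^5$ taxa of $M=4^g$ points each. Then $N=KM$ and $\lceil\log N\rceil\le3g$.

For each pair $x,y$ in different taxa, draw $\xi_{xy}$ independently and uniformly from $\{1,\dots,N\}$, and create $\xi_{xy}$ features shared only by that pair. Add private features until every point has $N^2$ features. Then add $(\kappa+1)N^2$ features specific to each taxon. Hamming distances are $r=2N^2$ within taxa and $(\kappa+2)r-2\xi_{xy}>R$ between taxa. Lemma 6 converts the points to sequences.

*A property of the dataset.* A *test* is an ordered pair $(S,S')$ of disjoint non-empty sets with at most $3g$ points in total. A point passes strictly if its average distance to $S$ is less than its average distance to $S'$. It passes weakly if equality is also allowed.

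Suppose that the taxon of $x$ avoids $S\cup S'$. The difference between the two averages is symmetric about zero, and vanishes with probability at most $1/N$. For tests on disjoint sets of points that all avoid a taxon, these differences are independent across tests and across members of that taxon.

We can therefore fix the $\xi_{xy}$ so that the following holds for every $j\le g$, every $j$ tests on disjoint sets, and every taxon that avoids them:

> (∗) At least $\frac12\,2^{-j}M$ members pass all the tests strictly, and at most $2\cdot2^{-j}M$ pass all of them weakly.

Indeed, both counts are binomial with mean $(1+o(1))2^{-j}M$. Each choice fails with probability $\exp(-\Omega(2^g))$, and there are only $2^{O(g^3)}$ choices.

*The run of LADC.* Call a node *clean* if all landmark draws at its proper ancestors came from different taxa. Call those taxa *used*. A clean node at depth $j\le g$ has at most $3g^2$ used taxa.

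By (∗), each unused taxon has at least $\frac12\,2^{-j}M$ members in the node. The node therefore has size $n\ge K2^{-j}M/4$. Every taxon has at most $4\cdot2^{-j}M$ members in the node. For a used taxon, this follows from (∗) after omitting the one test that involves it.

At a clean node of depth $j<g$, a draw selects any given point with probability at most $2/n$. The probability that it repeats a taxon drawn at this node or at an ancestor is at most

$$3g^2\cdot4\cdot2^{-j}M\cdot\frac2n\le\frac{96g^2}K.$$

If no draw repeats a taxon, all landmarks are more than $R$ apart. The node is then split, and both children are clean.

Follow a fixed point $x$ down from the root. At most $3g^2$ draws occur along its path before depth $g$. With probability at least $1-288/g$, it reaches a clean node at depth $g$, in which case $\log(M/|\mathrm{cell}(x)|)\ge g-2$.

By Markov's inequality, at least half of the points do so with probability at least $1-576/g$. On that event, $H(\mathcal P\mid\mathcal T)\ge(g-2)/2$. Since $H(\mathcal T)=5\log g$, equation (1) gives $\mathbb E[\mathrm{NMI}]=O(\log g/g)$. □

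On the same data, Algorithm 1 with $s=N$ returns the taxonomy exactly. Each sequence can stop at the first landmark from its own taxon, so the expected cost is at most $NK=O(N\log^5N)$ distance calculations.

### 4.3 Numerical Values

By Theorem 1, attaining the optimal score from distances alone takes $N^{2-1/(\kappa+1)+o(1)}$ calculations. Table 1 evaluates the bounds.

**Table 1.** Optimal guaranteed scores of admissible methods, rounded to three decimals.

| $\lfloor R/r\rfloor$ | Score, edit distance | Exponent of $N$ in the cost | Score, $k$-mer distance |
|---|---|---|---|
| 1 | 0.667 | 1.500 | 0.667–0.833 |
| 2 | 0.800 | 1.667 | 0.800–0.929 |
| 6 | 0.923 | 1.857 | 0.923–0.978 |
| 13 | 0.963 | 1.929 | 0.963–0.990 |
| 50 | 0.990 | 1.980 | 0.990–0.997 |

Zheng *et al.* used termination radius 0.20 and OTU threshold 0.03 in their largest experiment. If these are read as $R$ and $r$ in a common distance, then $\kappa=6$, and no admissible method can guarantee their target loss of 0.01 under either distance. The comparison is only indicative, since the two stages of SLAD need not use the same distance.

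## 5 Conclusion

We determined the best asymptotic worst-case NMI of an admissible top-level partition when taxa are known only to have bounded diameter. Under edit distance, it is the smaller of a term set by the radius and, for methods that use only distances, a term set by the number of calculations. LADC under its radius rule has guaranteed score zero. A random threshold raises this to $2\kappa/(2\kappa+1)$, which is optimal, but no admissible method that uses only a near-linear number of distances can exceed $2/3$.

Two constants remain open. For the $k$-mer distance, the optimal loss is known only within a factor of four. If sub-clusters must have diameter at most $R$ and $\kappa\ge2$, Theorem 1 and Algorithm 1 run at $R/2$ place the optimal loss between $1/(2\kappa+1)$ and $1/\kappa$. Our hard sequences are also far longer than 16S rRNA amplicons, so better guarantees may hold for short reads.
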